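\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\RT}{\ensuremath{\tau_{\mathit{RT}}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sh}{\mathcal{S}}

\begin{document}
\title{On the termination of\\ reversible time series tweaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reversible time series tweaking explains a decision of a shapelet forest by editing the input until the decision changes. It removes a shapelet by repeatedly pushing the closest match outside the distance threshold. Matches overlap, so one push can undo another. In this paper, we ask whether the process stops. We construct a tree of depth nine on which it runs forever for every input in an arbitrarily large cube, so adding noise to the input is no remedy. On a tree of depth three, it takes exponential time throughout a cube of constant side. We then prove two termination theorems. For every forest, and all but countably many transformation strengths, the algorithm stops on almost every input. For a single shapelet in which no proper prefix equals a suffix, the same holds at every strength. Finally, we give a condition, with a sharp constant, under which linearly many steps suffice on every input.
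\end{abstract}

\section{Introduction}
A counterfactual explanation shows how an input could be changed so that a classifier labels it differently. Karlsson, Rebane, Papapetrou and Gionis~\cite{source} introduced such explanations for shapelet forests under the name \emph{time series tweaking}. Their algorithms follow a decision path that ends in the desired class and repair its conditions one at a time.

Some conditions require that no subsequence lie within distance $\theta$ of a shapelet $\Sh$. These are repaired by a loop, which moves the closest subsequence away from $\Sh$ to distance $\theta+\epsilon$ and then searches again. The parameter $\epsilon>0$ is the \emph{transformation strength}. The irreversible algorithm locks every edited segment, so it always stops, but it may leave the condition violated. The reversible algorithm \RT{} has no locks, and it achieves the lower average cost in the experiments of~\cite{source}. Its termination is not examined there, and is the subject of this paper.

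\subsection{Examples}
Two small examples show what is at issue. In both, $\Sh=(0,4)$, $\theta=2$ and $\epsilon=1$.

\smallskip\noindent\textbf{Example I: A cycle.}
Let the input be $(0,3,4)$. The subsequence $(0,3)$ is at distance $1$ from $\Sh$, and moving it to distance $3$ gives the series $(0,1,4)$. Now $(1,4)$ is at distance $1$, and moving it restores $(0,3,4)$. The loop never ends.

\smallskip\noindent\textbf{Example II: The cycle with noise.}
Replace the first value by a small $\eta\neq0$. Each edit of the first subsequence multiplies this value by at least $3/2$, yet leaves it at most $3$ in absolute value. Hence the loop ends. This suggests that cycles need exact coincidences, which noise should destroy. The difficulty is that the edits themselves might create such coincidences. We show that they can along a path, and cannot within the loop of one typical shapelet.

\subsection{List of contributions and organization}
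Our \textbf{contributions} are the following:
\begin{itemize}
\item we construct a tree on which \RT{} runs forever on an open set of inputs (Theorem~\ref{thm:cube}), and one on which it stops only after exponentially many steps (Theorem~\ref{thm:exp});
\item we prove that, for every forest, \RT{} stops almost surely if both the input and the strength are random (Theorem~\ref{thm:random});
\item we prove that, for one unbordered shapelet, a random input alone suffices (Theorem~\ref{thm:single});
\item we give a sharp condition on $\theta+\epsilon$ that guarantees termination on every input (Theorem~\ref{thm:large}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the model. The results are proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}
Shapelets were introduced by Ye and Keogh~\cite{ye}, and random shapelet forests by Karlsson et al.~\cite{rsf}. Tweaking~\cite{source} was later extended to nearest neighbor classifiers~\cite{journal}. Many other counterfactual methods for time series have followed, such as Glacier~\cite{glacier}; Schlegel and Seidl~\cite{survey} give a survey. Theoretical work has concentrated on the hardness of finding a cheapest counterfactual~\cite{source,artelt}. We know of no earlier termination proof or counterexample for \RT{}.

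The loop is a greedy projection method, in the tradition of the relaxation method for linear inequalities~\cite{motzkin}, but its constraint sets are complements of cylinders. For nonconvex sets, Luke et al.~\cite{luke} prove local convergence of cyclic projections under regularity assumptions, and projection methods for spheres are compared in~\cite{spheres}. Bauschke and Koch~\cite{bauschke} show that a related method can cycle under nonconvex constraints. These results do not decide whether the loop stops from a typical starting point. Studying an algorithm on perturbed inputs is the idea of smoothed analysis~\cite{smoothed}.

Several of our tools are classical. Theorem~\ref{thm:cube} uses the fact that an ellipse is seen as a circle from the points of its focal hyperbola~\cite{hilbert,armstrong}, and it resembles the linkages that draw a straight line with circular motions~\cite{kempe}. Theorem~\ref{thm:exp} uses the familiar device of repeated squaring. Theorem~\ref{thm:single} groups commuting steps into layers as in Cartier and Foata~\cite{foata}, and Theorem~\ref{thm:large} is a potential argument of the perceptron type~\cite{novikoff}.

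\section{Problem formulation}\label{sec:problem}
We write $\T\in\mathbb{R}^m$ for the input and $x=(x_1,\dots,x_m)$ for the working copy that the algorithm edits.

\begin{definition}\textbf{(Window, residual, match)}
Let $\Sh=(S_1,\dots,S_\ell)$ be a shapelet with threshold $\theta>0$. For $1\le i\le m-\ell+1$, \emph{window} $i$ is $W_i=\{i,\dots,i+\ell-1\}$. Its \emph{residual} is $r_i=(x_i,\dots,x_{i+\ell-1})-\Sh$, and its \emph{distance} is the Euclidean norm $\|r_i\|$. It is a \emph{match} if $\|r_i\|\le\theta$.
\end{definition}

\begin{definition}\textbf{(Tweak)}
A \emph{tweak} of window $i$ to radius $R$ replaces the values in the window by $\Sh+\lambda r_i$, where $\lambda=R/\|r_i\|$. If $r_i=0$, any point at distance $|R|$ from $\Sh$ may be used.
\end{definition}

A decision path is a sequence of conditions, each requiring the \emph{presence} or the \emph{absence} of a match for some pair $(\Sh,\theta)$. For each path with the desired label, \RT{} treats the conditions in order:
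\begin{itemize}
\item \emph{presence:} if there is no match, tweak the closest window once, to radius $\theta-\epsilon$;
\item \emph{absence:} while there is a match, tweak the closest window to radius $R=\theta+\epsilon$.
\end{itemize}
We call the second procedure the \emph{removal loop}. Any path is the only path to the desired label in some tree: send every failed test to a leaf with another label. Our constructions therefore specify just a path.

This is the algorithm described in the text and Fig.~4 of~\cite{source}. The printed pseudocode has the unedited input in the loop test, which we read as the working copy. Also, Equation~(4) of~\cite{source} has $-\lambda$ in place of $\lambda$, whereas the figure specifies the nearest point of the sphere. We follow the figure. Theorems~\ref{thm:random} and~\ref{thm:single} hold with the same proofs for either sign, and for any rule that selects the match.

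\begin{problem}\textbf{(Termination of reversible tweaking)}
Determine for which forests, strengths and inputs \RT{} performs finitely many tweaks.
\end{problem}

Arithmetic is exact throughout, and ``almost every'' refers to Lebesgue measure.

\section{Termination of reversible tweaking}\label{sec:main}
We begin with the two negative results and then prove the three guarantees.

\subsection{Non-termination on an open set}
To enter the cycle of Example~I from a noisy input, the algorithm must set a value \emph{exactly}, whatever the noise. A shapelet of length one does this trivially. Longer shapelets only place a window somewhere on a sphere, but a suitable sequence of them has the same effect.

\begin{theorem}\label{thm:cube}
For all $\epsilon>0$, $L>0$ and $m\ge7$, there are a satisfiable path of nine absence conditions, with shapelets of lengths between $2$ and $5$, and a cube of side $L$ in $\mathbb{R}^m$, such that \RT{} runs forever on every input in the cube.
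\end{theorem}

\begin{table}[t]
\centering
\caption{The first eight conditions in Theorem~\ref{thm:cube}.}\label{tab:path}
\begin{tabular}{clll}
\toprule
Condition & Positions $I$ & Offsets $c$ & Radius $R$\\
\midrule
1 & $1,2$ & $(0,0)$ & $9$\\
2 & $4,5$ & $(0,0)$ & $3$\\
3 & $6,7$ & $(0,0)$ & $4$\\
4 & $3,4,5,6,7$ & $(0,0,0,0,0)$ & $20$\\
5 & $1,2,3,4,5$ & $(0,0,-20,0,0)$ & $32$\\
6 & $1,2,3$ & $(0,0,20)$ & $4\sqrt{41}$\\
7 & $3,4$ & $(0,-20)$ & $40$\\
8 & $4,5$ & $(20,-20)$ & $40$\\
\bottomrule
\end{tabular}
\end{table}

\begin{IEEEproof}
The algorithm commutes with scaling all its data, so it suffices to treat $L=1$ and $0<\epsilon\le1$. Write $x_t=100t+v_t$. The cube consists of the series whose $v$ is within $1/2$, in each coordinate, of $(1,0,0,1,0,1,0)$ padded with zeros.

Each row of Table~\ref{tab:path} defines the shapelet $(100t+c_t)_{t\in I}$ with threshold $R-\epsilon$. The ninth condition has shapelet $(300,520)$ and threshold $120-\epsilon$. The zero series satisfies all nine conditions.

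The computations below keep $|v_t|\le20$ for all $t$. In conditions 1--8, every window other than $I$ is therefore at distance at least $60$, and is not a match. So if $I$ is a match, the loop tweaks it once and stops. We track $v_3$ and
\[
\alpha=\|(v_1,v_2)\|,\quad \beta=\|(v_4,v_5)\|,\quad \gamma=\|(v_6,v_7)\|.
\]

\emph{Conditions 1--3.} The three distances lie in $[1/2,2]$, so all are matches. Afterwards $\alpha=9$, $\beta=3$ and $\gamma=4$.

\emph{Condition 4.} The distance is $\sqrt{v_3^2+25}\in[5,6]$, so $\lambda\le4$. Let $w$ be the new value of $v_3$. Then $|w|\le2$ and $\gamma\le16$. Since $w^2+25\lambda^2=400$, we also have
\[
\beta^2=9\lambda^2=144-\tfrac{9}{25}w^2 .
\]

\emph{Condition 5.} The squared distance is a perfect square:
\begin{equation}\label{eq:square}
81+(w+20)^2+144-\tfrac{9}{25}w^2=\bigl(\tfrac45w+25\bigr)^2 .
\end{equation}
The distance is thus $\rho=\frac45(w+20)+9\in[23.4,26.6]$, which is a match. The tweak gives $\alpha=32\cdot9/\rho$ and $v_3+20=32(w+20)/\rho$. Hence $\frac45(v_3+20)+\alpha=32$, that is,
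\begin{equation}\label{eq:line}
v_3-20=-\tfrac54\alpha .
\end{equation}
Moreover, $10<\alpha<13$ and $\beta\le12\cdot32/23.4<17$.

\emph{Condition 6.} By~\eqref{eq:line}, the distance is $\alpha\sqrt{41}/4<21$, while the threshold exceeds $24$. The tweak has $\lambda=16/\alpha$. It gives $\alpha=16$ and, by~\eqref{eq:line}, exactly $v_3=0$.

\emph{Conditions 7 and 8.} The residual in condition 7 is $(0,v_4+20)$, where $3<v_4+20<37$. The tweak sets $v_4=20$. In the same way, condition 8 sets $v_5=20$.

\emph{Condition 9.} We now have $(x_3,x_4,x_5)=(300,420,520)$ for every input in the cube. Windows $1$ and $2$ end in a value of at most $300$, and windows $5,6,\dots$ begin with a value of at least $520$, so none of them is a match. Windows $3$ and $4$ have distances $100$ and $120$. Tweaking window $3$ sets $x_4=400$ and exchanges these distances. Tweaking window $4$ then restores $x_4=420$, and the loop repeats forever.
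\end{IEEEproof}

Geometrically, condition 4 places $(v_3,\beta)$ on an ellipse. Condition 5 projects this ellipse from a point of its focal hyperbola, so the image is a circle. The circle lies in the plane~\eqref{eq:line}, which appears as a line in the coordinates $(\alpha,v_3)$. Condition 6 projects from a point of that line.

\subsection{Exponential running time}
Even runs that stop can be very long, and noise need not shorten them.

\begin{theorem}\label{thm:exp}
Let $\epsilon=1$, and consider the absence conditions $((0,2),1)$, $((17,19),1)$ and $((0,19),10)$, in this order. For every $m=2k+1\ge5$ there is a cube of side $1/16$ in $\mathbb{R}^m$ on which \RT{} always stops, but only after at least $2^{k-1}$ tweaks.
\end{theorem}

\begin{IEEEproof}
Take $x_1\in[\frac1{16},\frac18]$, $x_2,\dots,x_k\in[\frac54,\frac32]$ and $x_{k+1}\in[9.25,9.75]$. For $t\le k$, let $19-x_{m+1-t}$ range over the same interval as $x_t$. This box contains a cube of side $1/16$.

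We claim that the first loop tweaks windows $1,\dots,k-1$ in order. Suppose that $i<k$, that $x_i=\eta\in(0,\frac18]$, that the earlier values lie in $(0,\frac12]$, and that the later values are unedited. Earlier windows end in a value of at most $\frac12$ and later windows begin with a value above $1$, so they are not matches. Put $g=2-x_{i+1}\in[\frac12,\frac34]$. Window $i$ has distance $\rho=\sqrt{\eta^2+g^2}<1$, and its tweak gives
\[
0<x_i=\frac{2\eta}{\rho}\le\frac12,\qquad
0<x_{i+1}=\frac{2\eta^2}{\rho(\rho+g)}\le4\eta^2 .
\]
This proves the claim. Since $x_{k+1}>9$, the loop then stops. The quantity $4\eta$ starts at most at $\frac12$, and each step replaces it by at most its square. So $a=x_k$ satisfies $0<a\le2^{-2^{k-1}}$. The second loop is the mirror image of the first, and gives the same bounds for $b=19-x_{k+2}$.

In the third loop, put $y=x_{k+1}$. Windows $k$ and $k+1$ have residuals $(a,y-19)$ and $(y,-b)$. We maintain $8\le y\le11$ and $0<a,b\le6.6$, under which no other window is a match. If window $k$ is a match at distance $\rho$, then $8\le\rho\le10$ and $(19-y)/\rho\ge0.8$. Its tweak therefore gives $a\le6.6$ and $8.8\le19-y\le11$. Window $k+1$ is symmetric, so the bounds persist. Every tweak multiplies $a$ or $b$ by a factor in $[\frac{11}{10},\frac{11}{8}]$, and hence the loop stops.

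It cannot stop while $a,b\le1$. Initially both windows are matches. If a tweak of window $k$ leaves $a,b\le1$, then $y=19-\sqrt{121-a^2}<8.1$, so window $k+1$ is a match, and symmetrically. Each factor is below $2$, so at least $2^{k-1}$ tweaks occur.
\end{IEEEproof}

\subsection{Termination for a random strength}
Both almost-sure guarantees start from a general form of Example~II.

\begin{lemma}\label{lem:left}
If no value of the working copy ever equals $S_1$, the removal loop for $\Sh$ stops.
\end{lemma}

\begin{IEEEproof}
Otherwise, let $i$ be the leftmost window that is tweaked infinitely often. From some time on, only tweaks of window $i$ change $x_i$. Each multiplies $|x_i-S_1|>0$ by at least $R/\theta>1$ and leaves it at most $R$, which is impossible.
\end{IEEEproof}

\begin{theorem}\label{thm:random}
For every shapelet forest and all but countably many $\epsilon>0$, \RT{} stops on almost every input.
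\end{theorem}

\begin{IEEEproof}
Let $K$ be the countable field generated by all shapelet values and thresholds. All but countably many $\epsilon$ are transcendental over $K$. For such an $\epsilon$ and almost every $\T$, the numbers $u=1/\epsilon$ and $\xi_t=T_t/\epsilon$ are algebraically independent over $K$. Setting $u=0$ then defines a homomorphism $\pi:K[u,\xi]\to K(\xi)$.

We use the extension theorem for places~\cite[Ch.~VII]{lang}: a homomorphism from a subring of a field into an algebraically closed field extends to a valuation ring of the first field, with the maximal ideal as kernel. Thus $\pi$ extends to a valuation ring $\mathcal{O}$ of $\mathbb{R}$. An element of $\mathcal{O}$ with nonzero image is a unit, and $z^2\in\mathcal{O}$ implies $z\in\mathcal{O}$.

Let $\mathcal{P}$ be the set of quotients of nonzero polynomials in $\xi$ with nonnegative integer coefficients. It is closed under sums and quotients, and $0\notin\mathcal{P}$. We claim that, after any sequence of tweaks,
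\[
ux_t\in\mathcal{O}\quad\text{and}\quad\pi(ux_t)^2\in\mathcal{P}\quad\text{for all }t.
\]
This holds initially. It is unaffected by adding an element of $K$ to $x_t$, so it may be checked on residuals. A tweak replaces the entries $z_t$ of a residual by numbers $z'_t$ with
\[
(uz'_t)^2=(u\theta\pm1)^2\,\frac{(uz_t)^2}{\sum_j(uz_j)^2}.
\]
The denominator has its image in $\mathcal{P}$, so it is a unit, and $\pi(u\theta\pm1)^2=1$. The claim follows.

Every $c\in K$ has $\pi(uc)=0$. Hence no $x_t$ ever equals a shapelet value, and by Lemma~\ref{lem:left} each of the finitely many removal loops stops.
\end{IEEEproof}

\subsection{Termination for a single condition}
Theorem~\ref{thm:random} says nothing about a prescribed strength, such as the value $\epsilon=1$ used in~\cite{source}. For one condition we can treat every strength. A shapelet is \emph{unbordered} if no nonempty proper prefix equals the suffix of the same length. This holds, for example, if its first value occurs only once.

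\begin{theorem}\label{thm:single}
For every unbordered shapelet and all $\theta,\epsilon>0$, the removal loop stops on almost every input.
\end{theorem}

Example~I shows that ``almost'' cannot be dropped. All shapelets in Theorem~\ref{thm:cube} are unbordered, so the statement does not extend to paths either. That construction depends on the perfect square~\eqref{eq:square}, and we will show that a single loop never meets such a square.

The case $\ell=1$ is trivial, so let $\ell\ge2$, and scale the data so that $R=1$. Let $K$ be the algebraic closure of $\mathbb{Q}(S_1,\dots,S_\ell)$ in $\mathbb{C}$. As $K$ is countable, almost every $\T$ has entries that are algebraically independent over $K$. Fix such a $\T$, and consider a finite initial part of the run in which every tweaked residual is nonzero.

For a tweak $e$, write $W_e$ for its window, $q_e$ for its squared distance, and $\lambda_e$ for its factor, so that $\lambda_e^2q_e=1$. For $t\in W_e$, let $S^e_t$ be the shapelet value aligned with position $t$.

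The \emph{height} of $e$ is one more than the largest height of an earlier tweak whose window meets $W_e$, or $1$ if there is none. Tweaks of equal height have disjoint windows. Tweaks on disjoint windows commute, so we may perform the tweaks in order of height without changing any $q_e$. Let $x^h$ be the series after all tweaks of height at most $h$.

If $e$ has height $h\ge2$, its \emph{parents} are the tweaks of height $h-1$ whose windows meet $W_e$. There is at least one. No parent has the same window as $e$, since that would give $q_e=1>\theta^2$. Finally, put
\[
A_0=K[T_1,\dots,T_m],\quad A_h=A_{h-1}[\lambda_e: e\text{ has height }h],
\]
and let $L_h$ be the fraction field of $A_h$. The entries of $x^h$ lie in $A_h$, and $q_e\in A_{h-1}$ when $e$ has height $h$.

\begin{lemma}\label{lem:roots}
For every nonempty set $E$ of tweaks of height $h$, the product $P=\prod_{e\in E}q_e$ is not a square in $L_{h-1}$.
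\end{lemma}

\begin{IEEEproof}
We use induction on $h$. For $h=1$, each $q_e$ is a quadratic polynomial whose quadratic part has rank $\ell\ge2$, so it is squarefree. Different $q_e$ involve disjoint variables. Hence $P$ is squarefree and nonconstant.

Let $h\ge2$, and suppose that $P$ is a square. We first reduce to at most two tweaks. We then replay the run on a formal input for which their distances can be computed.

\smallskip\emph{Step 1: Consequences of the induction hypothesis.}
In characteristic zero, if no nonempty subproduct of $n$ elements of a field is a square, their square roots generate an extension of degree $2^n$~\cite[Ch.~VI]{lang}. So for $j<h$, the products of distinct $\lambda_e$ of height $j$ form a basis of $L_j$ over $L_{j-1}$. They also form a basis of $A_j$ over the ring obtained from $A_{j-1}$ by inverting these $q_e$. This gives three facts.
\begin{enumerate}
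\item[(a)] Negating one such $\lambda_e$ defines an automorphism of $A_j$ that fixes $A_{j-1}$ and the other factors of height $j$.
\item[(b)] A homomorphism from $A_{j-1}$ to a field extends to $A_j$ by sending each $\lambda_e$ to any inverse square root of the image of $q_e$, provided that these exist.
\item[(c)] $A_j$ is integrally closed.
\end{enumerate}
For (c), note that $A_0$ is integrally closed and that inverting elements preserves this property. Then adjoin the $\lambda_e$ one at a time. If $a+b\lambda_e$ is integral, so is its conjugate $a-b\lambda_e$. Thus $a$ and $b^2\lambda_e^2$ are integral. As $\lambda_e^2$ is a unit, $a$ and $b$ lie in the preceding ring.

\smallskip\emph{Step 2: Reduction to two tweaks.}
Let $f$ be a parent of some member of $E$, and let $\sigma$ be the automorphism of $A_{h-1}$ that negates $\lambda_f$. Let $E'$ consist of the members of $E$ whose windows meet $W_f$. These windows are disjoint and as long as $W_f$, so $|E'|\in\{1,2\}$. The product $P\sigma(P)$ is a square, and $\sigma$ fixes $q_e$ for $e\in E\setminus E'$. Hence
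\[
Q=\prod_{e\in E'}q_e\,\sigma(q_e)
\]
is a square in $L_{h-1}$, and by (c) it is a square in $A_{h-1}$. For $t\in W_f$, the map $\sigma$ sends $x^{h-1}_t$ to $2S^f_t-x^{h-1}_t$. Therefore
\begin{equation}\label{eq:flip}
\sigma(q_e)=q_e+4\!\!\sum_{t\in W_e\cap W_f}\!\!(S^e_t-S^f_t)(x^{h-1}_t-S^f_t).
\end{equation}

\smallskip\emph{Step 3: Weights and signs.}
Partition $\mathbb{Z}$ into consecutive blocks of length $\ell$, one of which is the leftmost window of $E'$. Let $\chi_i=1$ on that block, and let $\chi_i=\pm1$ alternate from block to block. For a tweak $e$ of window $i$, write $\chi_e=\chi_i$. If $E'$ has a second window, it starts between $\ell$ and $2\ell-2$ positions after the first, so its sign is $-1$.

Put $y_t=1-\ell$ if $t$ is the last position of a block, and $y_t=1$ otherwise. Any $\ell$ consecutive weights sum to zero. Let $g_{ij}=\sum_{t\in W_i\cap W_j}y_t$, and suppose that $i<j<i+\ell$. If $i$ and $j$ lie in the same block, then $g_{ij}=-(j-i)$. Otherwise they lie in adjacent blocks, and $g_{ij}=\ell-(j-i)$. In both cases,
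\begin{equation}\label{eq:sign}
-\chi_i\chi_j\,g_{ij}>0 .
\end{equation}

Choose $a_t\in K$ with $a_t^2=y_t$, in such a way that
\begin{equation}\label{eq:nonzero}
b_e:=\sum_{t\in W_e\cap W_f}(S^e_t-S^f_t)\,a_t\ne0\quad\text{for }e\in E'.
\end{equation}
To see that this is possible, note that the coefficients in this sum are the differences between a proper prefix and a suffix of $\Sh$. One of them is nonzero, because $\Sh$ is unbordered. If the sum vanishes, negate the corresponding $a_t$. The sums for different $e\in E'$ involve disjoint positions.

\smallskip\emph{Step 4: Replaying the run.}
Let $F=K(\zeta)((u))$ be the field of formal Laurent series in $u$ over $K(\zeta)$, and let $O(u^n)$ denote a series of order at least $n$. A series of even order whose leading coefficient lies in $K$ has two square roots in $F$. We construct a homomorphism $A_{h-1}\to F$ that fixes $K$, and denote elements and their images by the same symbols.

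Write $q_i(x)=\sum_{t\in W_i}(x_t-S_{t-i+1})^2$. Set $x^0_t=a_t/u$ for $t<\ell$. For $i=1,2,\dots$ in turn, solve
\[
q_i(x^0)=1+\chi_i\zeta u^{2h-2}
\]
for $x^0_{i+\ell-1}$. Because the weights in $W_i$ sum to zero, the equation has the form $(x^0_{i+\ell-1}-S_\ell)^2=y_{i+\ell-1}u^{-2}+O(u^{-1})$. We take the solution with leading term $a_{i+\ell-1}/u$. This defines the homomorphism on the polynomial ring $A_0$.

We extend it so that, for $j=1,\dots,h$ and $D=2(h-j)$,
\begin{align}
x^{j-1}_t&=a_t/u+O(1),\label{eq:i1}\\
q_i(x^{j-1})&=1+O(u^D),\label{eq:i2}\\
q_e&=1+\chi_ec_e\zeta u^D+O(u^{D+1}).\label{eq:i3}
\end{align}
Here $t$ and $i$ are arbitrary, $e$ is any tweak of height $j$, and $c_e$ is a positive integer. For $j=1$ this holds with $c_e=1$.

Suppose that it holds for some $j<h$, so that $D\ge2$. By (b), for each tweak $p$ of height $j$ we may take
\[
\lambda_p=1-\tfrac12\chi_pc_p\zeta u^D+O(u^{D+1}).
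\]
For $t\in W_p$, the tweak then changes $x_t$ by
\[
-\tfrac12\chi_pc_pa_t\zeta u^{D-1}+O(u^D),
\]
which preserves~\eqref{eq:i1}. For any $c\in K$, it changes $(x_t-c)^2$ by $-\chi_pc_py_t\zeta u^{D-2}+O(u^{D-1})$. Summing over $t\in W_i$ and using~\eqref{eq:i2}, we obtain
\[
q_i(x^j)=1-\zeta u^{D-2}\sum_p\chi_pc_p\,g_{ip}+O(u^{D-1}),
\]
where $p$ ranges over the tweaks of height $j$, each identified with its window. This proves~\eqref{eq:i2} for $j+1$. It also proves~\eqref{eq:i3}, with
\[
c_e=\sum_{p\text{ parent of }e}(-\chi_e\chi_p\,g_{ep})\,c_p .
\]
The sum is nonempty, and all its terms are positive by~\eqref{eq:sign}.

\smallskip\emph{Step 5: The contradiction.}
For $e\in E'$, equation~\eqref{eq:i3} with $j=h$ gives $q_e=1+\chi_ec_e\zeta+O(u)$. Equations \eqref{eq:flip}, \eqref{eq:nonzero} and~\eqref{eq:i1} give $\sigma(q_e)=4b_e/u+O(1)$. Up to a nonzero factor in $K$, the leading coefficient of $Q$ is therefore
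\[
1+c\zeta\qquad\text{or}\qquad(1+c\zeta)(1-c'\zeta),
\]
with positive integers $c$ and $c'$. In both cases $-1/c$ is a simple root, so this coefficient is not a square in $K(\zeta)$. Hence $Q$ is not a square in $F$, contrary to Step~2.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
We show by induction on $h$ that no entry of $x^h$ lies in $K$. This holds for $h=0$. An entry edited by a tweak $e$ of height $h$ becomes $S^e_t+\lambda_e(x^{h-1}_t-S^e_t)$. The term in parentheses is a nonzero element of $L_{h-1}$, and $\lambda_e\notin L_{h-1}$ by Lemma~\ref{lem:roots}. So the new entry is not in $L_{h-1}$, and in particular not in $K$.

Thus, if the first $N$ tweaks have nonzero residuals, no value equals a shapelet value after them, and the next tweak also has a nonzero residual. By induction on $N$, no value ever equals $S_1$. Lemma~\ref{lem:left} completes the proof.
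\end{IEEEproof}

\subsection{Termination on every input}
Let $\mu$ be the mean of $\Sh$, and let $s=\bigl(\sum_j(S_j-\mu)^2\bigr)^{1/2}$. A $z$-normalized shapelet has $s=\sqrt\ell$.

\begin{theorem}\label{thm:large}
If $R=\theta+\epsilon>2s$, the removal loop stops on every input after at most
\[
\frac{m(R+s)^2}{\epsilon\,(R-2s)}
\]
tweaks. No constant smaller than $2$ guarantees termination.
\end{theorem}

\begin{IEEEproof}
Subtract $\mu$ from all values, so that $\|\Sh\|=s$. A tweak replaces $\Sh+\rho w$ by $\Sh+Rw$, where $\|w\|=1$ and $0\le\rho\le\theta$. It increases $\|x\|^2$ by
\[
(R-\rho)\bigl(R+\rho+2\langle\Sh,w\rangle\bigr)\ge\epsilon(R-2s).
\]
Every edited value has absolute value at most $R+s$. The total increase is therefore at most $m(R+s)^2$, which gives the bound.

For sharpness, let $\ell\ge4$ be even and $S_j=(-1)^j$, so that $s=\sqrt\ell$. Put $\Delta=2\sqrt{\ell-1}$, $\epsilon=1$ and $R=\Delta-1$. For $|z|<1$, the two windows of the series $(S_1,zS_2,\dots,zS_\ell,S_\ell)$ have distances $(1-z)\Delta/2$ and $(1+z)\Delta/2$. For $z=1-2/\Delta$ these are $1\le\theta$ and $R$. Each tweak then replaces $z$ by $-z$, so the loop never stops. Finally, $R/s\to2$ as $\ell\to\infty$.
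\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
Reversible tweaking can run forever, and it can do so on an open set of inputs, because earlier conditions of a path can manufacture the coincidence that traps a later one. The loop of a single unbordered shapelet cannot trap itself in this way. For an arbitrary forest, arbitrarily small independent random perturbations of the input and the strength, each with a density, give termination with probability one.

Several questions remain open. For a shapelet with a border, we have proved almost-sure termination only outside a countable set of strengths. Theorems~\ref{thm:random} and~\ref{thm:single} give no bound on the number of tweaks. Theorem~\ref{thm:exp} does not exclude a polynomial bound in their settings, as it uses three conditions tuned to the strength. We have also not studied rounding errors, or how often long runs occur in trained forests.

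\end{document}
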